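\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\eps}{\varepsilon}

\title{Markov Metrical Task Systems via Rounded Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coester and Tudose showed that a nearly optimal online policy for a Metrical
Task System with IID or Markov requests can be learned from samples in
polynomial time. We give a short, elementary proof of their result in all of
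their sampling models. We run discounted value iteration and round down after
each step. The iterates increase inside a finite set, so they stop, and a union
bound over that set shows that the final iterate induces a good policy. The
proof needs no optimality equations, no convergence theorem for non-expansive
maps, and no uniform estimate of the Bellman operator. In two of the sampling
models, it also improves the dependence of the sample complexity on the number
of Markov states from quadratic to linear.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{Metrical Task System (MTS)} \cite{BLS92} consists of a finite metric
space $(M,d)$ and a server, initially at a point $s_0\in M$. Requests
$c_t\colon M\to[0,\infty]$ arrive one at a time. Having seen $c_t$, an online
algorithm places the server at a point $s_t$ and is charged
$d(s_{t-1},s_t)+c_t(s_t)$. The classical theory lets an adversary choose the
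requests. Coester and Tudose \cite{CT26} let an unknown stochastic process
choose them, and proved that polynomially many samples suffice to nearly match
the best online algorithm for that process. Our aim is a simpler proof of this
result.

Formally, \emph{Markov requests} are specified by a known finite set $\X$ and
unknown distributions $(\Dist_x)_{x\in\X}$ on $\X\times[0,\infty]^M$. The
process starts at some $x_0\in\X$. Given the entire past, the pair $(x_t,c_t)$
has law $\Dist_{x_{t-1}}$, and the algorithm sees this pair before choosing
$s_t$. The chain $(x_t)_{t\ge0}$ is assumed irreducible, and $p$ is its
stationary distribution. \emph{IID requests} are the case $|\X|=1$.

The learner receives \emph{observations} $(x,x',c)$ with $(x',c)\sim\Dist_x$,
in one of three ways. With \emph{conditional oracles}, it picks $x$ itself.
With a \emph{stationary oracle}, $x$ is drawn from $p$. In both cases, distinct
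calls are independent. With an \emph{observed trajectory}, the observations are
the triples $(x_{t-1},x_t,c_t)$, $1\le t\le N$, of a single run from an
arbitrary initial state.

\subsection{Our results}\label{sec:results}

Let $n\coloneqq|M|$ and $m\coloneqq|\X|$, and let $D$ be the diameter of $M$.
Let $g^*$ be the infimum of the average cost per step over all online policies,
including randomized and history-dependent ones. As in \cite{CT26}, we assume
that $g^*$ is finite. Fix $\eps\in(0,D)$ and $\delta\in(0,1)$, and call a
policy \emph{$\eps$-optimal} if its average cost is at most $g^*+\eps$.

\begin{theorem}[IID requests]\label{th:iid}
From $O\bigl(\frac{D^2}{\eps^2}(n\log\frac{2D}{\eps}+\log\frac1\delta)\bigr)$
independent requests, one can compute in polynomial time a policy that is
$\eps$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Markov requests with oracle access]\label{th:oracle}
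From $O\bigl(\frac{D^2}{\eps^2}(mn\log\frac{2D}{\eps}+\log\frac1\delta)\bigr)$
calls to a stationary oracle, or from that many calls to each of the $m$
conditional oracles, one can compute in polynomial time a policy that is
$\eps$-optimal with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Markov requests with observed trajectory]\label{th:traj}
Let the chain be aperiodic with mixing time $\tau$. From a trajectory of length
$\widetilde O\bigl(\frac{D^2mn}{\eps^2}+\tau\frac{Dm}{\eps}\bigr)$, one can
compute in polynomial time a policy that is $\eps$-optimal with probability at
least $1-\delta$. The notation $\widetilde O$ hides logarithmic factors in $m$,
$D/\eps$, $1/\delta$ and $1+\tau$.
\end{theorem}

These statements imply Theorems 1--3 of \cite{CT26}.\footnote{We write
$\log(2D/\eps)$ where \cite{CT26} writes $\log(D/\eps)$. The latter is to be
read as bounded below by a positive constant: the explicit sample sizes in that
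paper contain $\log(\lceil 64D/\eps\rceil+1)$.} As in that paper, the policy is
stationary and deterministic, and the running time is polynomial in $n$, $m$,
$D/\eps$ and the number of observations. The IID bounds agree. For either kind
of oracle, \cite{CT26} uses
$O\bigl(\frac{D^2m^2}{\eps^2}(n\log\frac D\eps+\log\frac{nm}\delta)\bigr)$ calls
in total. Our total is no larger for conditional oracles, and is smaller by a
factor of $m$ for a stationary oracle. For a trajectory, our first term has $m$
in place of their $m^2$.

\subsection{Related work}\label{sec:related}

\paragraph{Stochastic MTS.}
Competing with the best online policy under Markov requests goes back to Markov
paging \cite{KPR00}. For general MTS, the only earlier proof of the guarantees
above that we know of is that of \cite{CT26}. From that paper we take the
operators $\overline B$ and $\widetilde B$, the induced policies, and the plan
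of bounding the policy error by a $p$-weighted Bellman residual. In particular,
Claim~\ref{cl:error} is the first inequality of their Claim~13, which we prove
without first constructing an optimal policy. The separation of frequent and
rare states in Section~\ref{sec:traj} is also theirs.

\paragraph{Markov decision processes.}
Residual bounds on the average cost of a Markov decision process (MDP) are
classical \cite{Odo69,Has71}. So is approximating average cost by discounted
cost \cite{Bla62}, now a standard tool for sample complexity bounds
\cite{JS21,ZC26}. Those bounds concern finite MDPs with separate samples for
each state-action pair, whereas an MTS can have infinitely many possible
requests. Pla et al.\ \cite{PRAP26} treat discounted MDPs with IID contexts
revealed before each action, using variance reduction.

\paragraph{Rounding and finite classes.}
Etessami et al.\ \cite{EPRY20} round a monotone discounted operator to a finite
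lattice in order to reduce stochastic games to Tarski's fixed-point problem. We
use the same device. For us it has a second benefit: the output lies in a small
set that is fixed before any data are seen. This permits the union bound known
in learning theory as Occam's razor \cite{BEHW87}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Average cost.}
A policy $\pi$ that produces the path $(s_t)_{t\ge0}$ has average cost
\[
g(\pi)\coloneqq\limsup_{T\to\infty}\frac1T\,
\E\Bigl[\sum_{t=1}^T d(s_{t-1},s_t)+c_t(s_t)\Bigr].
\]
Recall that every finite irreducible chain, periodic or not, satisfies
\begin{equation}\label{eq:ergodic}
\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Prob(x_t=x)=p_x
\qquad\text{for all }x\in\X.
\end{equation}

\paragraph{Normalization.}
Since $g^*$ is finite and every state is reachable, $\min c$ has finite mean
under each $\Dist_x$. By \eqref{eq:ergodic}, charging $c-\min c$ in place of $c$
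lowers the average cost of all policies by the same finite amount. We make this
change, and then multiply all distances, all costs and $\eps$ by $K/D$, where
$K\coloneqq\lceil26D/\eps\rceil$. Thus, in the proofs,
\[
\min c=0\text{ for every request},\qquad
M\text{ has diameter }K,\qquad \eps\ge26.
\]

\paragraph{Bellman operators.}
The \emph{span} of $w\in\reals^M$ is the seminorm
$\spn{w}\coloneqq\max w-\min w$. For a request $c$, let
$B^cw(s)\coloneqq\min_{s'\in M}\{d(s,s')+c(s')+w(s')\}$. The map $B^c$ is
monotone in the entrywise order. Since $0\le d\le K$, we have
\begin{equation}\label{eq:range}
\min(c+w)\le B^cw(s)\le\min(c+w)+K,
\qquad\text{and hence}\qquad \spn{B^cw}\le K.
\end{equation}
A \emph{table} is a family $v=(v_x)_{x\in\X}$ of vectors in $\reals^M$. It
induces the policy $\pi_v$ that picks $s_t$ to minimize
$d(s_{t-1},s_t)+c_t(s_t)+v_{x_t}(s_t)$, with ties broken in a fixed order.

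Given $N$ observations, let $I_x$ be the multiset of pairs $(x',c)$ observed
with first coordinate $x$, and let $N_x\coloneqq|I_x|$. The true and empirical
Bellman operators act on tables by
\[
(\overline Bv)_x\coloneqq\E_{(x',c)\sim\Dist_x}[B^cv_{x'}],
\qquad
(\widetilde Bv)_x\coloneqq\frac1{N_x}\sum_{(x',c)\in I_x}B^cv_{x'},
\]
where $(\widetilde Bv)_x\coloneqq0$ if $N_x=0$. The \emph{residual} of $v$ at
$x$ is $r_v(x)\coloneqq\spn{(\overline Bv)_x-v_x}$.

\paragraph{Overview of techniques.}
The proof in \cite{CT26} solves optimality equations by Brouwer's theorem,
shows that $\widetilde B$ is non-expansive, and establishes the convergence
rate of Halpern iteration \cite{Hal67,SS17}. It then estimates $\overline B$
state by state on a net, and extends the estimate to a continuum of tables. For
a stationary oracle, it combines these estimates with bounds on the visit
counts $N_x$. For a trajectory, it adds a union bound over sample prefixes, a
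coupling, and a Chernoff bound for Markov chains \cite{CLLM12}.

Two observations let us avoid most of this. First, a rounded iteration reaches
a small empirical residual by monotonicity alone, and its output already lies
in a finite set. There is no rate to derive and no net to extend. Second, we do
not have to estimate $\overline B$. A span is attained at two points, so the
weighted residual of a fixed table is the mean of a \emph{single} bounded random
variable. One tail bound per table then proves Theorems~\ref{th:iid} and
\ref{th:oracle}, and this is where the factor $m$ is saved. Visit counts enter
only in Theorem~\ref{th:traj}, where a comparison with a binomial variable is
enough.

\paragraph{Paper organization.}
Section~\ref{sec:iid} presents the algorithm and proves Theorem~\ref{th:iid}.
Section~\ref{sec:markov} deduces Theorems~\ref{th:oracle} and \ref{th:traj}
from the same claims.

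\section{IID requests}\label{sec:iid}

The claims needed for IID requests are no harder for general $\X$, so we prove
them once in that form. A reader interested only in Theorem~\ref{th:iid} can
ignore the indices $x$ and $x'$. We begin by showing that a table with small
residuals induces a good policy.

\begin{claim}[Policy error]\label{cl:error}
Every table $v$ satisfies $g(\pi_v)-g^*\le\sum_xp_x\,r_v(x)$.
\end{claim}

\begin{proof}
Let $h\coloneqq\overline Bv-v$. The path of any online policy $\pi$ satisfies
\[
d(s_{t-1},s_t)+c_t(s_t)+v_{x_t}(s_t)\ge B^{c_t}v_{x_t}(s_{t-1}),
\]
with equality if $\pi=\pi_v$. Given the history up to time $t-1$, the right side
has expectation $v_{x_{t-1}}(s_{t-1})+h_{x_{t-1}}(s_{t-1})$. Take expectations
and sum over $t\le T$. The terms in $v$ telescope to a bounded quantity, so
\[
g(\pi)\ge\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[h_{x_t}(s_t)],
\]
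again with equality if $\pi=\pi_v$. By \eqref{eq:ergodic}, it follows that
$g^*\ge\sum_xp_x\min h_x$ and $g(\pi_v)\le\sum_xp_x\max h_x$. Subtracting gives
the claim.
\end{proof}

Our algorithm is the same in every sampling model. Starting from the zero
table, it applies the map
\[
Fv\coloneqq\Bigl\lfloor\Bigl(1-\frac1K\Bigr)\widetilde Bv\Bigr\rfloor
\qquad\text{(rounded entrywise)}
\]
until the table stops changing. It returns $\pi_u$, where $u$ is the final
table.

Let $G$ be the set of tables $v$ with entries in $\{0,1,\dots,K^2-1\}$ and with
$\spn{v_x}\le K$ for all $x$. This set does not depend on the observations, and
$|G|\le K^{2mn}$.

\begin{claim}[Rounded value iteration]\label{cl:iteration}
For any observations, the algorithm stops within $mnK^2$ iterations. Its final
table $u$ lies in $G$ and satisfies $\spn{(\widetilde Bu)_x-u_x}\le2$ for all
$x$.
\end{claim}

\begin{proof}
Let $v\in G$. By \eqref{eq:range} and $\min c=0$, each $(\widetilde Bv)_x$ has
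entries in $[0,K^2+K]$ and span at most $K$. After multiplication by $1-1/K$,
the entries lie in $[0,K^2-1]$ and the span is at most $K-1$. Rounding adds less
than $1$ to the span, so $Fv\in G$.

Since $F$ is monotone and $F0\ge0$, the iterates $0,F0,F^20,\dots$ form a
non-decreasing sequence in $G$. The sum of their entries is an integer below
$mnK^2$, and it grows whenever the table changes. This bounds the number of
iterations.

Finally, $u=Fu$ means that $\widetilde Bu-u=\frac1K\widetilde Bu+\theta$, where
$\theta$ has entries in $[0,1)$. At each $x$, both terms on the right have span
at most $1$.
\end{proof}

An iteration takes $O(Nn^2+mn)$ arithmetic operations, so the algorithm runs in
polynomial time. It remains to pass from the empirical residual of $u$ to its
true residual. To do so, we express the latter as an expectation.

\begin{claim}[Two-point test]\label{cl:test}
For each $v\in G$ there is a function $f_v(x,x',c)\in[-2K,2K]$, fixed before any
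observations are drawn, such that for every $x\in\X$:
\begin{enumerate}
\item[(a)] $\E_{(x',c)\sim\Dist_x}[f_v(x,x',c)]=r_v(x)$;
\item[(b)] $\sum_{(x',c)\in I_x}f_v(x,x',c)\le2N_x$ whenever the final table $u$
equals $v$.
\end{enumerate}
\end{claim}

\begin{proof}
Fix points $s_x^+,s_x^-\in M$ at which $(\overline Bv)_x-v_x$ is largest and
smallest, respectively. They depend only on $v$, $x$ and $\Dist_x$. Set
\[
f_v(x,x',c)\coloneqq(B^cv_{x'}-v_x)(s_x^+)-(B^cv_{x'}-v_x)(s_x^-).
\]
Both $B^cv_{x'}$ and $v_x$ have span at most $K$, so $|f_v|\le2K$. Part (a)
holds by the choice of the two points. If $N_x>0$, the average of $f_v$ over
$I_x$ is a difference of two entries of $(\widetilde Bv)_x-v_x$, so part (b)
follows from Claim~\ref{cl:iteration}.
\end{proof}

The functions $f_v$ appear only in the analysis, and the learner need not know
them. We will apply the following union bound to them. Set
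\[
L\coloneqq\Bigl\lceil8K^2\ln\frac{2K^{2mn}}{\delta}\Bigr\rceil
=O\Bigl(\frac{D^2}{\eps^2}\Bigl(mn\log\frac{2D}\eps+\log\frac1\delta\Bigr)\Bigr).
\]

\begin{claim}[Sample complexity]\label{cl:union}
Suppose the observations arrive in a fixed number $J\ge L$ of rounds. For each
fixed $v\in G$, let round $j$ determine a number $Z_j(v)\in[-2K,2K]$, and let
$\mu_j(v)$ be its expectation given the earlier rounds. With probability at
least $1-\delta/2$,
\[
\frac1J\sum_{j=1}^J\mu_j(v)\le\frac1J\sum_{j=1}^JZ_j(v)+1
\]
holds for all $v\in G$ at once, and in particular for $v=u$.
\end{claim}

\begin{proof}
The Hoeffding--Azuma inequality \cite[Lemma~A.7]{CL06} states that, for $J$
adapted random variables with values in an interval of length $R$, the sum of
the conditional means exceeds the sum of the variables by more than $a>0$ with
probability at most $e^{-2a^2/(JR^2)}$. With $R=4K$ and $a=J$, a fixed $v$ fails
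with probability at most $e^{-J/(8K^2)}\le\delta/(2|G|)$. Now sum over $v\in G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid}]
Here $\X=\{x\}$. Draw $L$ requests, and let $Z_j(v)$ be the value of $f_v$ on
the $j$th observation. By Claim~\ref{cl:test}, we have $\mu_j(v)=r_v(x)$ and
$\sum_jZ_j(u)\le2L$. By Claims~\ref{cl:error} and \ref{cl:union}, with
probability at least $1-\delta/2$,
\[
g(\pi_u)-g^*\le r_u(x)\le2+1\le\eps.\qedhere
\]
\end{proof}

\section{Markov requests}\label{sec:markov}

\subsection{Learning from oracle access}

By Claim~\ref{cl:error}, we want variables $Z_j(v)$ with mean
$\sum_xp_xr_v(x)$. Either kind of oracle provides them.

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
We use $L$ independent rounds.

\smallskip\noindent\textbf{Stationary oracle.}
Round $j$ is a single call, and $Z_j(v)$ is the value of $f_v$ on its answer.

\smallskip\noindent\textbf{Conditional oracles.}
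Round $j$ makes one call for each state $x$ and receives an observation
$y_{j,x}$. We set $Z_j(v)\coloneqq\sum_xp_xf_v(y_{j,x})$.

\smallskip
In both cases $|Z_j(v)|\le2K$, and Claim~\ref{cl:test}(a) gives
$\mu_j(v)=\sum_xp_xr_v(x)$. Claim~\ref{cl:test}(b) bounds $\sum_jZ_j(u)$ by
$\sum_x2N_x=2L$ in the first case, and by $\sum_xp_x\cdot2L=2L$ in the second.
By Claims~\ref{cl:error} and \ref{cl:union}, with probability at least
$1-\delta/2$,
\[
g(\pi_u)-g^*\le\sum_xp_xr_u(x)\le2+1\le\eps.\qedhere
\]
\end{proof}

\subsection{Learning from an observed trajectory}\label{sec:traj}

Along a trajectory, the same argument bounds the residuals with weights $N_x/N$
in place of $p_x$. We compare these weights by the standard device of looking
at the chain only at well-separated times.

Let $P$ be the transition matrix of the chain, and let
$\Delta(t)\coloneqq\max_y\|P^t(y,\cdot)-p\|_{\mathrm{TV}}$. As in \cite{CT26},
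the mixing time is $\tau\coloneqq\min\{t\ge1:\Delta(t)\le1/8\}$. We use two
textbook facts. First, $\Delta(k\tau)\le2^{-k}$ for every integer $k\ge1$
\cite[Section~4.5]{LP17}. Second, by the Chernoff bound, a binomial variable
with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

Call a state $x$ \emph{frequent} if $p_x\ge1/(Km)$, and set
$b\coloneqq\tau\lceil\log_2(2Km)\rceil$.

\begin{lemma}[Visits to frequent states]\label{lem:visits}
If $N\ge32\,bKm\ln(2bm/\delta)$, then with probability at least $1-\delta/2$,
every frequent state $x$ has $N_x\ge Np_x/8$.
\end{lemma}

\begin{proof}
Let $x$ be frequent. Since $\Delta(b)\le1/(2Km)$, we have $P^b(y,x)\ge p_x/2$ for
every state $y$. Split the times $0,\dots,N-1$ into residue classes modulo $b$.
As $N\ge4b$, each class has at least
$\ell\coloneqq\lfloor N/b\rfloor-1\ge N/(2b)$ times after its first one. At each
of them the chain is in $x$ with probability at least $p_x/2$, whatever its
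states at the earlier times of the class. So the number of visits to $x$ within
the class stochastically dominates $\mathrm{Bin}(\ell,p_x/2)$. It therefore
falls below $\ell p_x/4$ with probability at most
$e^{-\ell p_x/16}\le\delta/(2bm)$. A union bound over classes and frequent states
shows that, with probability at least $1-\delta/2$, every frequent $x$ has
$N_x\ge b\ell p_x/4\ge Np_x/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:traj}]
Let $N$ be any integer that is at least
\[
\max\bigl\{L,\ 32\,bKm\ln(2bm/\delta)\bigr\}
=\widetilde O\Bigl(\frac{D^2mn}{\eps^2}+\tau\frac{Dm}\eps\Bigr).
\]
Treat each transition as a round, and set
$Z_j(v)\coloneqq f_v(x_{j-1},x_j,c_j)$. By Claim~\ref{cl:test}, we have
$\mu_j(v)=r_v(x_{j-1})$ and $\sum_jZ_j(u)\le2N$. Hence Claim~\ref{cl:union}
gives
\[
\sum_x\frac{N_x}{N}\,r_u(x)\le3
\]
with probability at least $1-\delta/2$. With probability at least $1-\delta$,
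both this bound and the conclusion of Lemma~\ref{lem:visits} hold. The states
that are not frequent have total stationary probability at most $1/K$, and
$r_u(x)\le2K$ for every $x$ by Claim~\ref{cl:test}(a). So Claim~\ref{cl:error}
yields
\[
g(\pi_u)-g^*\le\sum_xp_xr_u(x)
\le8\sum_x\frac{N_x}N\,r_u(x)+\frac1K\cdot2K\le26\le\eps.\qedhere
\]
\end{proof}

\section{Limitations and conclusion}\label{sec:conclusion}

All three learning guarantees of \cite{CT26} follow from one monotone iteration
on a finite set and one union bound over that set. The only properties of the
Bellman operator used to analyze the iteration are monotonicity and
\eqref{eq:range}.

The simplification has a cost in the degree of the running time. We bound the
number of iterations by $O(mnD^2/\eps^2)$, whereas Halpern iteration needs only
$O(D/\eps)$, so the algorithm of \cite{CT26} may be preferable in practice. That
paper also shows that $g^*$ is attained by a stationary policy, a fact that the
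three theorems do not need and that we do not reprove.

We do not claim that our sample bounds are optimal. In particular, our total for
conditional oracles is still quadratic in $m$, because every state is sampled
equally often. We leave open whether it can be made linear without a dependence
on the mixing time.

\begin{thebibliography}{BEHW87}

\bibitem[BEHW87]{BEHW87}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor. \emph{Information Processing Letters}, 24(6), 1987.

\bibitem[Bla62]{Bla62}
D.~Blackwell. Discrete dynamic programming.
\emph{Annals of Mathematical Statistics}, 33(2), 1962.

\bibitem[BLS92]{BLS92}
A.~Borodin, N.~Linial, and M.~E. Saks.
An optimal on-line algorithm for metrical task system.
\emph{Journal of the ACM}, 39(4), 1992.

\bibitem[CL06]{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

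\bibitem[CLLM12]{CLLM12}
K.-M. Chung, H.~Lam, Z.~Liu, and M.~Mitzenmacher.
Chernoff--Hoeffding bounds for Markov chains: Generalized and simplified.
In \emph{STACS}, 2012.

\bibitem[CT26]{CT26}
C.~Coester and A.~Tudose. Markov metrical task systems.
arXiv:2611.37867, 2026.

\bibitem[EPRY20]{EPRY20}
K.~Etessami, C.~Papadimitriou, A.~Rubinstein, and M.~Yannakakis.
Tarski's theorem, supermodular games, and the complexity of equilibria.
In \emph{ITCS}, 2020. arXiv:1909.03210.

\bibitem[Hal67]{Hal67}
B.~Halpern. Fixed points of nonexpanding maps.
\emph{Bulletin of the American Mathematical Society}, 73(6), 1967.

\bibitem[Has71]{Has71}
N.~A.~J. Hastings. Bounds on the gain of a Markov decision process.
\emph{Operations Research}, 19(1), 1971.

\bibitem[JS21]{JS21}
Y.~Jin and A.~Sidford.
Towards tight bounds on the sample complexity of average-reward MDPs.
In \emph{ICML}, 2021.

\bibitem[KPR00]{KPR00}
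A.~R. Karlin, S.~J. Phillips, and P.~Raghavan. Markov paging.
\emph{SIAM Journal on Computing}, 30(3), 2000.

\bibitem[LP17]{LP17}
D.~A. Levin and Y.~Peres.
\emph{Markov Chains and Mixing Times}, second edition.
American Mathematical Society, 2017.

\bibitem[Odo69]{Odo69}
A.~R. Odoni. On finding the maximal gain for Markov decision processes.
\emph{Operations Research}, 17(5), 1969.

\bibitem[PRAP26]{PRAP26}
C.~Pla, H.~Richard, M.~Abeille, and V.~Perchet.
Minimax PAC bounds for learning in exogenous contextual MDPs.
arXiv:2606.25170, 2026.

\bibitem[SS17]{SS17}
S.~Sabach and S.~Shtern.
A first order method for solving convex bilevel optimization problems.
\emph{SIAM Journal on Optimization}, 27(2), 2017.

\bibitem[ZC26]{ZC26}
M.~Zurek and Y.~Chen.
Bellman residual bracketing: Resolving the sample complexity of discounted and
average-reward RL. arXiv:2611.19566, 2026.

\end{thebibliography}

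\end{document}
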